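# A short proof of Olech's existence theorems for optimal problems with vector valued cost

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $J_0=[a_0,b_0]$ be a compact interval and let $X,Y,E$ be Euclidean spaces. We study the control system

$$\dot y=f(t,y,u),\qquad u\in U(t,y),\tag{0.1}$$

with state $y\in Y$, control $u\in E$ and cost

$$I(J,y,u)=\int_J g(t,y(t),u(t))\,dt\in X.\tag{0.2}$$

A *solution* consists of an interval $J=[a,b]\subset J_0$, possibly a point, an absolutely continuous $y$ and a measurable $u$ such that (0.1) holds a.e. in $J$ and the integrand in (0.2) is integrable. The space $X$ is ordered by a closed convex cone $C$ which spans $X$ and contains no line. An element $\omega^*$ of a class $\Omega$ of solutions is *optimal* if $I(\omega)\le I(\omega^*)$ with $\omega\in\Omega$ forces $I(\omega)=I(\omega^*)$.

Extending work of Filippov [8] and Cesari [3], Olech [11] proved that optimal solutions exist under assumptions of the following kind. The functions $f,g$ are of Carathéodory type and $U$ has closed graph. The sets of values of $(g,f)$, enlarged by $C$, are convex, have closed graph in $y$, and admit integrable bounds in the directions interior to the polar of $C$. The class $\Omega$ is nonempty and closed. Finally, either its trajectories are uniformly bounded, or they all meet a fixed ball and the bounds satisfy a linear growth condition. These are his Theorems 3 and 4. He derives them from two theorems on orientor fields, and those from a compactness lemma. We give a shorter proof of all five results, keeping his numbering of the theorems.

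The main difficulty is to show that the limit of a minimizing sequence $z_k$ solves the inclusion $\dot z\in Q(t,z)$, although the velocities $\dot z_k$ need not be uniformly integrable. Olech applies his lemma to each of the closed convex hulls of $\bigcup_{k\ge j}Q(t,z_k(t))$. He then identifies their intersection by Cesari's property (Q), which he must first establish. The later approaches to such closure theorems known to us rest on weak compactness and Mazur's theorem [4], [5], or on Young measures or Komlós' theorem [1], [2].

We form no convex hulls and take no limit of the velocities in a function space. If $w$ is the pointwise limit of the $z_k$, then for each of the above directions $d$ the function

$$\Phi_d(t)=\int_{a_0}^t\limsup_k\,\langle d,\dot z_k\rangle\,d\tau-\langle d,w(t)\rangle\tag{0.3}$$

is nondecreasing, by Fatou's lemma. Thus its derivative is nonnegative, and the integral of its derivative is at most its increment. The first fact gives the inclusion, after one separation argument. The second gives both the absolute continuity of the limit state and the semicontinuity of the cost.

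There are two further savings. The usual weighted sum of the costs replaces Zorn's lemma. The control is found by bisection, as a zero of one Carathéodory function, so the theorems of Lusin and Scorza Dragoni and the general selection theorem are not needed. Apart from elementary convexity and integration theory, we use only Helly's selection theorem, Lebesgue's theorem on monotone functions and Gronwall's inequality.

Several ingredients are borrowed. The reduction to orientor fields, the use of Helly's theorem, the directions $e+\eta c$ and the estimate in Theorem 2 are Olech's. Proposition 1 is a form of facts in [9] and [11]. For integrably bounded fields, upper limits of scalar products are a familiar tool, used there together with weak compactness; see Davy [7] and Clarke [6, Theorem 3.1.7]. Closure results in terms of pointwise cluster points occur in [1], [2]. The bisection follows the method of [10]. Our contribution is the use of (0.3) to treat unbounded, state dependent fields in one step, and the short proof that results.

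Section 1 contains the closure lemma. Sections 2 and 3 apply it to orientor fields and to control systems.

## 1. The closure lemma.

Let $Z$ be a Euclidean space and $C\subset Z$ a closed convex cone containing no line. Write $p\le q$ if $q-p\in C$. Put $X=C-C$ and $Y=X^\perp$, and denote the components of $z\in Z$ by $x\in X$ and $y\in Y$. Let

$$C^\circ=\{d:\langle d,p\rangle\le0\text{ for all }p\in C\},\qquad D=\operatorname{int}C^\circ .$$

We use the following standard facts. The set $D$ is a nonempty open convex cone, so it contains a basis of $Z$. We have $D+C^\circ\subset D$; hence $D+Y=D$ and $D\cap X\ne\emptyset$. Moreover,

$$p\in C\iff\langle d,p\rangle\le0\ \text{ for all }d\in D,\tag{1.1}$$

$$\langle d,p\rangle<0\quad\text{if }d\in D,\ p\in C\setminus\{0\}.\tag{1.2}$$

Fix an orthonormal basis of $Z$, and call a vector *rational* if its coordinates are rational. For $S\subset Z$ put $\sigma_S(d)=\sup_{p\in S}\langle d,p\rangle$, with $\sigma_\emptyset=-\infty$.

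**Proposition 1.** *Suppose that $\sigma_S(d)<+\infty$ for every rational $d\in D$.*

*(a) For $d\in D$ and real $\gamma$, the set $\{p\in S:\langle d,p\rangle\ge\gamma\}$ is bounded.*

*(b) If $S$ is closed and convex, $S+C\subset S$ and $q\notin S$, then $\sigma_S(d)<\langle d,q\rangle$ for some rational $d\in D$.*

*Proof.* We may assume $S\ne\emptyset$. Each point of $D$ lies in a cube with rational vertices in $D$. Hence the convex function $\sigma_S$ is finite on $D$, and therefore continuous there.

(a) For a basis vector $e$ and small $\delta>0$ we have $d\pm\delta e\in D$. On the set in question, $\pm\delta\langle e,p\rangle\le\sigma_S(d\pm\delta e)-\gamma$.

(b) By separation, $\sigma_S(e)<\langle e,q\rangle$ for some $e\in Z$, and $S+C\subset S$ forces $e\in C^\circ$. Take $c\in D$. For small $\varepsilon>0$ the vector $d=e+\varepsilon c\in D$ satisfies $\sigma_S(d)\le\sigma_S(e)+\varepsilon\sigma_S(c)<\langle d,q\rangle$. By continuity $d$ can be made rational. ∎

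Now consider an orientor field

$$\dot z\in Q(t,z),\qquad Q:J_0\times Z\to2^Z.\tag{1.3}$$

A solution is a pair $(J,z)$, also written $(J,x,y)$, where $z$ is absolutely continuous on $J=[a,b]\subset J_0$ and satisfies (1.3) a.e. We always extend $z$ to $J_0$ by the constants $z(a)$ and $z(b)$. We make two assumptions.

**(Q1)** For each $t$, the map $z\mapsto Q(t,z)$ has closed graph and convex values, and $Q(t,z)+C\subset Q(t,z)$.

**(Q2)** For each $d\in D$ and $r>0$ there is an integrable $\varphi_d(\cdot,r)\ge0$ such that, for almost every $t$,

$$\langle d,q\rangle\le\varphi_d(t,r)\quad\text{whenever }q\in Q(t,z),\ \|y\|\le r.$$

**Lemma.** *Assume* (Q1) *and* (Q2)*. Let $(J_k,z_k)$, $J_k=[a_k,b_k]$, be uniformly bounded solutions of* (1.3)*. Then along a subsequence $a_k\to a$, $b_k\to b$, and $z_k\to z+v$ everywhere in $J_0$, where:*

*1° $z$ is absolutely continuous, is constant on $[a_0,a]$ and on $[b,b_0]$, and satisfies $\dot z(t)\in Q(t,z(t)+v(t))$ a.e. in $[a,b]$;*

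*2° $v(a_0)=0$, $\dot v=0$ a.e., and $v(s)\le v(t)$ for $s\le t$;*

*3° $y_k\to y$ uniformly, where $y$ is the $Y$-component of $z$.*

*Proof.* Let $r>0$ bound all the $\|z_k(t)\|$, and write $\varphi_d=\varphi_d(\cdot,r)$. Since $\dot z_k=0$ outside $J_k$,

$$\langle d,\dot z_k\rangle\le\varphi_d\quad\text{a.e. in }J_0,\qquad d\in D.\tag{1.4}$$

So for each $d\in D$ the functions $\int_{a_0}^t\varphi_d-\langle d,z_k(t)\rangle$ are nondecreasing and uniformly bounded. Apply Helly's theorem with $d$ running through a basis of $Z$. This gives a subsequence, which we keep from now on, such that $z_k\to w$ everywhere, $a_k\to a$ and $b_k\to b$. The limit $w$ is constant on $[a_0,a)$ and on $(b,b_0]$.

For $d\in D$ put $H_d=\limsup_k\langle d,\dot z_k\rangle$. By (1.4) and Fatou's lemma,

$$\langle d,w(t)-w(s)\rangle\le\int_s^tH_d,\qquad s\le t.$$

As $H_d\le\varphi_d$, it follows that $H_d$ is integrable and that the function $\Phi_d$ in (0.3) is nondecreasing. By Lebesgue's theorem, $\Phi_d$ is differentiable a.e., with

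$$\dot\Phi_d\ge0,\qquad\int_s^t\dot\Phi_d\le\Phi_d(t)-\Phi_d(s).$$

Since $D$ contains a basis, $\dot w$ exists a.e. and is integrable. Put $z(t)=w(a_0)+\int_{a_0}^t\dot w$ and $v=w-z$. The last two inequalities now read

$$\langle d,\dot z\rangle\le H_d\quad\text{a.e.},\tag{1.5}$$

$$\langle d,v(t)-v(s)\rangle\le0,\qquad s\le t.\tag{1.6}$$

By (1.1) and (1.6) we have 2°. In 1° only the inclusion remains to be proved.

For almost every $t\in(a,b)$ we have $\dot z_k(t)\in Q(t,z_k(t))$ for all large $k$, and (Q2), (1.4) and (1.5) hold at $t$ for all rational $d\in D$. Fix such a $t$. Proposition 1 applies both to $S=Q(t,w(t))$ and to the set of the vectors $\dot z_k(t)$. Suppose that $\dot z(t)\notin S$. By (b) and (1.5), some rational $d\in D$ satisfies

$$\sigma_S(d)<\langle d,\dot z(t)\rangle\le H_d(t).$$

Choose indices along which $\langle d,\dot z_k(t)\rangle\to H_d(t)$. By (a) the corresponding vectors $\dot z_k(t)$ are bounded, so they have a cluster point $p$. The graph of $Q(t,\cdot)$ is closed, so $p\in S$. But then $H_d(t)=\langle d,p\rangle\le\sigma_S(d)$, a contradiction. This proves 1°.

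Finally, $v$ takes values in $C\subset X$, so $y_k\to y$ pointwise. Fix $c\in D$. For $e\in Y$ and $\eta>0$ we have $e+\eta c\in D$, and (1.4) gives

$$\langle e,y_k(t)-y_k(s)\rangle\le\int_s^t\varphi_{e+\eta c}+2\eta r\|c\|,\qquad s\le t.$$

Let $e$ run through a basis of $Y$ and its negatives, and take first $\eta$ and then $t-s$ small. We see that the $y_k$ are equicontinuous, so their convergence is uniform. ∎

*Remark 1.* Olech assumes that the values of his fields have asymptotic cone $C$. This implies that they are nonempty and stable under addition of $C$. His principal lemma is therefore the special case $Q(t,z)=P(t)$, $J_k=J_0$ of the above.

## 2. Optimal solutions of orientor fields.

The cost of a solution of (1.3) is $I(J,x,y)=x(b)-x(a)$. We say that $(J_k,y_k)\to(J,y)$ *uniformly* if the end points converge and the extended functions converge uniformly on $J_0$. The following conditions concern a class $\Omega$ of solutions.

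**(Ω1)** $x(a)=0$ for every element of $\Omega$.

**(Ω2)** A solution $(J,x,y)$ with $x(a)=0$ belongs to $\Omega$ whenever $(J_k,y_k)\to(J,y)$ uniformly for some $(J_k,x_k,y_k)\in\Omega$.

**(Ω3a)** For some $M>0$, every element of $\Omega$ has $\max_J\|y\|\le M$.

**(Ω3b)** For some $M>0$, every element of $\Omega$ has $\min_J\|y\|\le M$.

We also need a monotonicity assumption on the field.

**(Q3)** $Q(t,z')\subset Q(t,z)$ whenever $z\le z'$.

If $c\in D\cap X$, then by (1.2) *every maximizer of $\langle c,I\rangle$ on $\Omega$ is optimal.* It is therefore enough to find such a maximizer.

**Theorem 1.** *Assume* (Q1)–(Q3)*, and let $\Omega\ne\emptyset$ satisfy* (Ω1), (Ω2) *and* (Ω3a)*. Then $\langle c,I\rangle$ attains its maximum on $\Omega$ for every $c\in D\cap X$. In particular, $\Omega$ contains an optimal element.*

Call $\varphi_d$ *affine* if $\varphi_d(t,r)=\alpha_d(t)+r\psi_d(t)$ with $\alpha_d,\psi_d$ integrable and nonnegative. We write $\|\cdot\|_1$ for the norm of $L^1(J_0)$.

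**Theorem 2.** *Assume* (Q1)–(Q3)*, and let $\Omega\ne\emptyset$ satisfy* (Ω1), (Ω2) *and* (Ω3b)*. Suppose that for some $c\in D\cap X$ the function $\varphi_c$ is affine and one of the following holds.*

**(A)** *$\psi_c=0$, and for some $\eta>0$ the function $\varphi_{e+\eta c}$ is affine for every unit vector $e\in Y$.*

**(B)** *There are $\eta_0>0$ and $m<\infty$ such that $\varphi_{e+\eta c}$ is affine, with $\|\psi_{e+\eta c}\|_1\le m$, for every unit vector $e\in Y$ and every $\eta\in(0,\eta_0]$.*

*Then $\langle c,I\rangle$ attains its maximum on $\Omega$, and so $\Omega$ contains an optimal element.*

*Remark 2.* The hypotheses of Theorems 1 and 2 of [11] imply these. Our sign conventions cost nothing, since $\varphi_d$ or $\alpha_d$ may be replaced by its absolute value. When the values of $Q$ are nonempty, letting $r\to\infty$ in (Q2) shows that $\psi_d\ge0$ a.e.

*Proof of Theorem 1.* Choose $\omega_k=(J_k,z_k)\in\Omega$ such that $\langle c,I(\omega_k)\rangle$ tends to $\sup_\Omega\langle c,I\rangle\le+\infty$. Then $\langle c,I(\omega_k)\rangle\ge-N$ for some constant $N$. Write $\varphi_d=\varphi_d(\cdot,M)$. Integrating (Q2) from $a_k$ to $t$, and from $t$ to $b_k$, and using $x_k(a_k)=0$, we get

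$$\langle d,z_k(t)\rangle\le M\|d\|+\|\varphi_d\|_1\quad(d\in D),\qquad\langle c,z_k(t)\rangle\ge-N-\|\varphi_c\|_1 .$$

By Proposition 1(a) the $z_k$ are uniformly bounded. Take the subsequence and the functions $z=x+y$ and $v$ given by the Lemma.

Since $v\ge0$, assertion 1° and (Q3) show that $\omega^*=([a,b],x,y)$ is a solution. Also $x(a)=x(a_0)=\lim x_k(a_0)=0$, so $\omega^*\in\Omega$ by 3° and (Ω2). Lastly,

$$I(\omega^*)=x(b_0)\le x(b_0)+v(b_0)=\lim x_k(b_0)=\lim I(\omega_k).$$

Hence $\langle c,I(\omega^*)\rangle\ge\sup_\Omega\langle c,I\rangle$. ∎

*Proof of Theorem 2.* The preceding proof used (Ω3a) only for the sequence $\omega_k$. So it suffices to bound $R=\max_J\|y\|$ uniformly over those $(J,x,y)\in\Omega$ for which $\langle c,x(b)\rangle\ge-N$.

Put $\rho=-\langle c,\dot z\rangle$, so that $\int_J\rho\le N$. Let $n=\dim Y$, and let $e$ run through an orthonormal basis of $Y$ and its negatives. Take $\eta$ as in (A) or (B). Using (Q2) with rational $r\downarrow\|y(t)\|$, we have a.e. in $J$

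$$-\rho\le\alpha_c+\psi_c\|y\|,\qquad\langle e,\dot y\rangle\le\eta\rho+\alpha_{e+\eta c}+\psi_{e+\eta c}\|y\|.$$

With $\rho^+=\max(\rho,0)$, $\lambda=\sum_e\alpha_{e+\eta c}$ and $\mu=\sum_e\psi_{e+\eta c}$, these give respectively

$$\int_J\rho^+\le N+\|\alpha_c\|_1+R\|\psi_c\|_1,\qquad\|\dot y\|\le n\eta\rho^++\lambda+\mu\|y\|.$$

Apply Gronwall's inequality in both directions from a point where $\|y\|\le M$. It yields

$$R\le\big(M+\|\lambda\|_1+n\eta(N+\|\alpha_c\|_1)\big)\exp\|\mu\|_1+\theta R,\qquad\theta=n\eta\|\psi_c\|_1\exp\|\mu\|_1 .$$

In case (A), $\theta=0$. In case (B), $\|\mu\|_1\le2nm$, so we may fix $\eta$ so small that $\theta<1$. In both cases $R$, being finite, is bounded by a constant independent of the solution. ∎

## 3. Optimal solutions of control systems.

We return to (0.1) and (0.2). Let $Z$ be the orthogonal sum $X\oplus Y$, put $h=g+f$, and define

$$Q(t,y)=\{h(t,y,u):u\in U(t,y)\}+C.\tag{3.1}$$

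**Assumption 1.** The maps $f:J_0\times Y\times E\to Y$ and $g:J_0\times Y\times E\to X$ are measurable in $t$ and continuous in $(y,u)$. The graph $G=\{(t,y,u):u\in U(t,y)\}$ is closed.

For a class $\Omega$ of solutions of (0.1) we consider the following conditions.

**(i)** A solution $(J,y,u)$ belongs to $\Omega$ whenever $(J_k,y_k)\to(J,y)$ uniformly for some $(J_k,y_k,u_k)\in\Omega$.

**(iia)** For some $M>0$, every element of $\Omega$ has $\max_J\|y\|\le M$.

**(iib)** For some $M>0$, every element of $\Omega$ has $\min_J\|y\|\le M$.

**Theorem 3.** *Let Assumption 1 hold. Suppose that for each $t$ the map $y\mapsto Q(t,y)$ has convex values and closed graph. Suppose also that for each $d\in D$ and $r>0$ there is an integrable $\varphi_d(\cdot,r)$ such that, for almost every $t$,*

$$\langle d,h(t,y,u)\rangle\le\varphi_d(t,r)\quad\text{whenever }\|y\|\le r,\ u\in U(t,y).\tag{3.2}$$

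*Then every nonempty class $\Omega$ satisfying* (i) *and* (iia) *contains an optimal solution.*

**Theorem 4.** *Let $f,g,U$ be as in Theorem 3. Suppose that for some $c\in D\cap X$ the function $\varphi_c$ in* (3.2) *is affine and* (A) *or* (B) *holds. Then every nonempty class $\Omega$ satisfying* (i) *and* (iib) *contains an optimal solution.*

The link with Section 2 is the following version of Filippov's lemma.

**Proposition 2.** *Let Assumption 1 and* (3.2) *hold, and let $(J,x,y)$ solve $\dot z\in Q(t,y)$. Then there is a solution $(J,y,u)$ of* (0.1) *with $I(J,y,u)\le x(b)-x(a)$.*

*Proof.* We may assume $a<b$; then $G\neq\emptyset$. Put

$$F(t,u)=\operatorname{dist}\big(\dot z(t)-h(t,y(t),u),\,C\big)+\operatorname{dist}\big((t,y(t),u),\,G\big).$$

This function is nonnegative, measurable in $t$ and continuous in $u$. It vanishes exactly when $u\in U(t,y(t))$ and $h(t,y(t),u)\le\dot z(t)$. By (3.1), $F(t,\cdot)$ has a zero for almost every $t$.

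A closed cube $\Delta\subset E$ contains a zero of $F(t,\cdot)$ if and only if the infimum of $F(t,\cdot)$ over a fixed countable dense subset of $\Delta$ is $0$. So the set of such $t$ is measurable. Enumerate the closed dyadic cubes. Let $\Delta_0(t)$ be the first one of side $1$ that contains a zero. Let $\Delta_{j+1}(t)$ be the first one of side $2^{-j-1}$ that lies in $\Delta_j(t)$ and contains a zero. The centres of these cubes are measurable in $t$. They converge to a measurable $u(t)$, and $F(t,u(t))=0$ a.e. by continuity.

Since $C\subset X$, the inequality $h\le\dot z$ along $(y,u)$ says that $\dot y=f$ and $g\le\dot x$. For $d\in D$ and $r>\max_J\|y\|$ it also gives

$$\langle d,\dot z\rangle\le\langle d,h\rangle\le\varphi_d(\cdot,r).$$

As $D$ contains a basis, $h$ is integrable along $(y,u)$. Integrating $g\le\dot x$ completes the proof. ∎

*Proof of Theorems 3 and 4.* In Theorem 3 take any $c\in D\cap X$; in Theorem 4 take the given one. The field (3.1) satisfies (Q1) by hypothesis and (Q2) by (3.2). It satisfies (Q3) because it does not depend on $x$.

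Let $\overline\Omega$ consist of those solutions $(J,x,y)$ of this field for which $x(a)=0$ and $(J,y,u)\in\Omega$ for some $u$. It satisfies (Ω1), and inherits (Ω3a) or (Ω3b) from $\Omega$. It satisfies (Ω2) as well: Proposition 2 supplies a control for the limit solution, and (i) puts the resulting triple in $\Omega$. Each element of $\Omega$ gives an element of $\overline\Omega$ with the same cost, by taking $x(t)=\int_a^tg$. In particular $\overline\Omega\ne\emptyset$.

By Theorem 1 or 2, some $(J,x,y)$ maximizes $\langle c,I\rangle$ on $\overline\Omega$. Proposition 2 gives a solution $\omega^*=(J,y,u)$ with $I(\omega^*)\le x(b)$. It belongs to $\Omega$ by (i), applied to a constant sequence. For every $\omega\in\Omega$ we then have

$$\langle c,I(\omega^*)\rangle\ge\langle c,x(b)\rangle\ge\langle c,I(\omega)\rangle .$$

By (1.2), $\omega^*$ is optimal. ∎

*Remark 3.* The sign condition $\psi_d\ge0$ is not listed in Theorem 4 of [11], although it is used in the proof there. It is automatic when the control domains are nonempty, as in Remark 2. If empty domains are allowed, it cannot be dropped from (B). To see this, take $X=Y=E=\mathbb R$, $C=[0,\infty)$, $J_0=[0,2]$ and

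$$f=u,\qquad g=\frac{u^2}{1+|y|}-15|y|.$$

Let $U=\mathbb R$ for $t\le1$ and $U=\emptyset$ for $t>1$. Then (3.2) holds with affine bounds, and negative values of $\psi_d$ on $(1,2]$ can make every $\int_{J_0}\psi_d$ vanish. Yet among the solutions on $[0,1]$ with $y(0)=0$, the trajectory $y=kt^2$, $k>0$, costs at most $-k$, so none is optimal.
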